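# Minimum Online Input Design for Property Identification of Noise-free Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and You found the minimum number of state-control inputs that identify a property of an unknown noise-free linear system when all inputs are fixed in advance, and they left the online setting open. We study deterministic designs that may reset the initial state and that apply their inputs in $\rho$ rounds, counting inputs in the worst case. For an arbitrary property, we extend their necessary and sufficient condition from $\rho=1$ to every $\rho$, and give a sharp bound on the online number of inputs in terms of the smallest informative datasets. For every property that is invariant under state feedback and changes of state and input coordinates, we determine the minimum number exactly for every $\rho$. With $n$ states and $m$ controls, it equals $n+m$ below a property-dependent, possibly infinite, number of rounds, and is attained by a staircase experiment from that number on. In particular, stabilizability always needs $n+m$ inputs, while controllability needs $n+m-1$ inputs if $\rho\ge n$ and $n+m$ otherwise.

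## 1 Introduction

An experiment on an unknown system need not be planned in full before it starts, since early responses can guide later inputs. When the goal is to decide whether the system has a given property, two questions arise: (a) how many inputs can this feedback save, and (b) how often must the responses be consulted to obtain the saving? We study both for the *property identification (ID)* problem of noise-free linear systems whose state can be measured and reset.

The informativity framework of van Waarde et al. (2020) describes when a given dataset proves a property such as controllability or stabilizability. Zhang et al. (2026) also characterize when it refutes the property, and allow structural priors. The corresponding design problem was introduced by Kang & You (2022). They attach a subspace $\mathcal L_{\mathcal P}$ to every property $\mathcal P$ and prove that inputs fixed in advance identify $\mathcal P$ exactly when their span contains $\mathcal L_{\mathcal P}$. They give one example in which online design saves an input and one in which it does not, and leave the general case open.

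Online design has mainly been studied for other goals. With $n$ states and $m$ controls, van Waarde (2021) identifies a controllable system in $n+m$ steps. Gramlich & Ebenbauer (2022) identify the explorable part of a system in minimum time, and Camlibel et al. (2024) find shortest input-output identification experiments. Shakouri et al. (2025) treat identification and stabilization with controllability or stabilizability as prior knowledge, and Wang et al. (2026) choose inputs online to improve noisy full-rank data. Lower bounds for identifying a model do not transfer to property ID, where the experiment may stop while the model is still unknown.

We let $k_\rho(\mathcal P)$ be the least worst-case number of inputs with which a deterministic design identifies $\mathcal P$ in $\rho$ rounds, so that $k_1(\mathcal P)=\dim\mathcal L_{\mathcal P}$. For an arbitrary property, we first extend the theorem of Kang & You (2022) to every $\rho$ through a data-dependent subspace (Theorem 1). We then show that $c_0c_1$ inputs in $\min\{c_0,c_1\}$ rounds suffice, where $c_1$ and $c_0$ are the numbers of inputs that an experimenter who knew the system would need to prove and to refute $\mathcal P$. Neither bound can be lowered in general (Theorem 2).

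Our main result, Theorem 3, is a formula for $k_\rho(\mathcal P)$ for all $\rho$ and all nontrivial *feedback-invariant* properties. This class contains both stabilizability and controllability, and no topological or algebraic assumption is made on the property. The formula has a single threshold. With too few rounds, no input can be saved over parameter ID. At the threshold, the whole possible saving is obtained, and it can reduce $n+1$ inputs to two. The threshold is finite exactly when the property depends only on the controllability indices. The same proof shows that every nontrivial similarity-invariant property of the state matrix needs $n$ inputs.

Several ingredients come from elsewhere. Our experiments are matrix-vector queries in the sense of Sun et al. (2019). The product bound adapts a classical argument on decision trees and certificates (see Buhrman & de Wolf 2002), which Zhang & Shi (2010) extended to parity queries. The staircase experiment follows the staircase algorithm (Van Dooren 1981) and is close to the exploration of Gramlich & Ebenbauer (2022). The idea that symmetry can force every query is familiar from evasive graph properties (Rivest & Vuillemin 1976). The main new contribution is the pair of matching lower bounds in Lemmas 2 and 3.

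Section 2 formulates the problem. Section 3 treats arbitrary properties, and Section 4 treats feedback-invariant ones. Section 5 gives the optimal experiment and its data-driven test, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem formulation

Consider the unknown system
$$x_{t+1}=A^*x_t+B^*u_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\tag{1}$$
where $n,m\ge1$ unless stated otherwise. Put $N=n+m$. An *input* is a pair $z=(x,u)\in\mathbb R^N$ of an initial state and a control, and its *response* is $A^*x+B^*u$. A prime denotes transposition.

**Example 1 (Controllability).** Let $n=2$ and $m=1$. The input $(0,1)$ returns $B^*$, after which the input $(B^*,0)$ returns $A^*B^*$. Thus two inputs decide controllability, whereas three are needed offline (Kang & You 2022, Theorem 3).

**Example 2 (Stabilizability).** The same experiment says nothing about stabilizability if $B^*=0$. A different design might start from a nonzero state, or mix earlier responses with new directions. We shall see that every deterministic design with two inputs fails on some system.

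### 2.1 Data and sets of linear systems

We identify a system with $\Theta=[A,B]\in\Sigma=\mathbb R^{n\times N}$. A property $\mathcal P$ is given by a nonempty proper subset $\Sigma_{\mathcal P}$ of $\Sigma$, and $\mathcal P(\Theta)\in\{0,1\}$ is its truth value. A dataset $\mathcal D=(Z,X_+)$ lists inputs and responses as columns. We write
$$\mathcal L_{\mathcal D}=\operatorname{im}Z,\qquad \Sigma_{\mathcal D}=\{\Theta\in\Sigma\mid \Theta Z=X_+\}.$$
A subspace $\mathcal L\subseteq\mathbb R^N$ *decides $\mathcal P$ at $\Theta$* if every system that agrees with $\Theta$ on $\mathcal L$ has the truth value $\mathcal P(\Theta)$.

### 2.2 Sufficient richness of an online design

A *design with $\rho$ rounds* chooses in each round a finite, possibly empty, list of inputs as a function of the data from earlier rounds. These functions are deterministic and otherwise arbitrary. Let $\mathcal D_t(\Theta)$ be the data collected from $\Theta$ in the first $t$ rounds, with $\mathcal D_0$ empty. Induction on $t$ gives
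$$\bar\Theta\in\Sigma_{\mathcal D_t(\Theta)}\iff\mathcal D_t(\bar\Theta)=\mathcal D_t(\Theta).\tag{2}$$

**Definition 1.** A design with $\rho$ rounds is *sufficiently rich* for $\mathcal P$ if $\mathcal P$ is constant on $\Sigma_{\mathcal D_\rho(\Theta)}$ for every $\Theta\in\Sigma$.

By (2), this holds exactly when some rule recovers $\mathcal P(\Theta)$ from the final data. For $\rho=1$ it is the notion of Kang & You (2022).

### 2.3 The minimum online input design

The *cost* of a design is the supremum over $\Theta$ of the number of inputs that it applies. Let $k_\rho(\mathcal P)$ be the least cost of a sufficiently rich design with $\rho$ rounds. Then
$$N\ge k_1(\mathcal P)\ge k_2(\mathcal P)\ge\cdots\ge k_\infty(\mathcal P):=\min_\rho k_\rho(\mathcal P).$$
An input in the span of earlier inputs can be omitted, since its response follows by linearity. Our aim is to compute $k_\rho(\mathcal P)$.

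## 3 Design of minimum online input for an arbitrary property

### 3.1 The data-dependent minimum subspace and the price of not knowing the system

For data with $\Sigma_{\mathcal D}\neq\emptyset$, define
$$\mathcal N_{\mathcal P}(\mathcal D)=\{h\in\mathcal L_{\mathcal D}^\perp\mid \mathcal P(\Theta+vh')=\mathcal P(\Theta)\ \text{ for all }\Theta\in\Sigma_{\mathcal D},\ v\in\mathbb R^n\}$$
and $\mathcal L_{\mathcal P}(\mathcal D)=\mathcal N_{\mathcal P}(\mathcal D)^\perp$. Note that $\mathcal L_{\mathcal P}(\mathcal D)\supseteq\mathcal L_{\mathcal D}$.

**Theorem 1.** *For any property $\mathcal P$, a design with $\rho$ rounds is sufficiently rich if and only if*
$$\mathcal L_{\mathcal D_\rho(\Theta)}\supseteq\mathcal L_{\mathcal P}(\mathcal D_{\rho-1}(\Theta))\quad\text{for all }\Theta\in\Sigma.$$
*Consequently, $k_\rho(\mathcal P)$ is the minimum of $\max_\Theta\dim\mathcal L_{\mathcal P}(\mathcal D_{\rho-1}(\Theta))$ over all designs with $\rho-1$ rounds.*

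The case $\rho=1$ is Theorem 1 of Kang & You (2022), with $\mathcal L_{\mathcal P}=\mathcal L_{\mathcal P}(\mathcal D_0)$. The extension is short, and it settles the last round. The difficulty lies in choosing the earlier ones.

Let $c(\Theta)$ be the least dimension of a subspace that decides $\mathcal P$ at $\Theta$, and put
$$c_1=\max_{\Theta\in\Sigma_{\mathcal P}}c(\Theta),\qquad c_0=\max_{\Theta\notin\Sigma_{\mathcal P}}c(\Theta).$$
These numbers refer to inputs chosen with knowledge of the system. An online design needs at most their product.

**Theorem 2.**

*(a) For any property $\mathcal P$ and any $\rho\ge\min\{c_0,c_1\}$,*
$$\max\{c_0,c_1\}\le k_\rho(\mathcal P)\le c_0c_1.$$

*(b) For all positive integers $\alpha,\beta$ with $\alpha\beta\le N$, some property has $c_0=\alpha$, $c_1=\beta$ and $k_\infty=\alpha\beta$.*

Example 3 will show that the number of rounds in (a) cannot be lowered in general.

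### 3.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* If $h\in\mathcal L_{\mathcal D}^\perp$, adding $vh'$ preserves $\Sigma_{\mathcal D}$. Such additions can therefore be composed, and $\mathcal N_{\mathcal P}(\mathcal D)$ is a linear subspace.

Let $\mathcal L\supseteq\mathcal L_{\mathcal D}$. The systems that agree with $\Theta$ on $\mathcal L$ are the matrices $\Theta+\sum_iv_ih_i'$ with $h_i\in\mathcal L^\perp$. Hence $\mathcal L$ decides $\mathcal P$ at every $\Theta\in\Sigma_{\mathcal D}$ if and only if $\mathcal L^\perp\subseteq\mathcal N_{\mathcal P}(\mathcal D)$, that is, $\mathcal L\supseteq\mathcal L_{\mathcal P}(\mathcal D)$.

By (2), all systems consistent with $\mathcal D=\mathcal D_{\rho-1}(\Theta)$ receive the same inputs in the last round. This proves the criterion. The formula for $k_\rho$ follows by completing a basis of $\mathcal L_{\mathcal D}$ to one of $\mathcal L_{\mathcal P}(\mathcal D)$ in that round. ∎

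The next lemma uses the gluing step that underlies Lemma 3 of Kang & You (2022).

**Lemma 1.** *Let $\mathcal P(\Theta_0)=0$ and $\mathcal P(\Theta_1)=1$, and let $\mathcal M_i$ decide $\mathcal P$ at $\Theta_i$. If $\Theta_0$ and $\Theta_1$ agree on $\mathcal L$, then $\mathcal M_0\cap(\mathcal L+\mathcal M_1)\supsetneq\mathcal M_0\cap\mathcal L$.*

*Proof.* Otherwise $\mathcal M_0\cap\mathcal M_1\subseteq\mathcal L$, so the two systems agree on $\mathcal M_0\cap\mathcal M_1$. Some linear map then agrees with $\Theta_0$ on $\mathcal M_0$ and with $\Theta_1$ on $\mathcal M_1$. It would have both truth values. ∎

*Proof of Theorem 2.* The lower bound in (a) follows from Definition 1. For the upper bound, assume $c_0\le c_1$, replacing $\mathcal P$ by its negation if necessary. Repeat the following for at most $c_0$ rounds. If $\mathcal P$ is constant on $\Sigma_{\mathcal D}$, stop. Otherwise choose $\Theta_1\in\Sigma_{\mathcal D}\cap\Sigma_{\mathcal P}$ and apply a basis of a smallest subspace that decides $\mathcal P$ at $\Theta_1$. The cost is at most $c_0c_1$.

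Suppose that the true system $\Theta_0$ lacks $\mathcal P$, and fix $\mathcal M_0$ deciding $\mathcal P$ at $\Theta_0$ with $\dim\mathcal M_0\le c_0$. By Lemma 1, every executed round increases $\dim(\mathcal M_0\cap\mathcal L_{\mathcal D})$. So either the design stops early or it ends with $\mathcal M_0\subseteq\mathcal L_{\mathcal D}$. In both cases the final set $\Sigma_{\mathcal D}$ is disjoint from $\Sigma_{\mathcal P}$. By (2), no final set contains systems with both truth values.

Part (b) is proved in Appendix A. ∎

## 4 Explicit minimum numbers of inputs for feedback-invariant properties

### 4.1 The minimum number for every number of rounds

A property is *feedback-invariant* if its truth value is preserved by
$$(A,B)\mapsto\big(T(A+BK)T^{-1},\,TBS\big)$$
for all $K$ and all invertible $T,S$. Let
$$\mathcal R_j=\operatorname{im}[B,AB,\dots,A^{j-1}B],\qquad r_j=\dim\mathcal R_j,\qquad \mathcal R_0=\{0\}.$$

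We use the following classification (Brunovský 1970; for uncontrollable pairs see Zaballa 1987). Under these transformations, every system is equivalent to a direct sum of $m$ single-input delay lines, of orders $\kappa_1,\dots,\kappa_m\ge0$, and an autonomous system with a matrix $F$ of size $n-\sum_i\kappa_i$. A delay line of order zero is a control with no effect. The unordered *controllability indices* $\kappa$ and the similarity class of $F$ are complete invariants, and
$$r_j=\sum_{i=1}^m\min\{\kappa_i,j\}.\tag{3}$$
We call $(\kappa,F)$ the *type* of the system.

The sequence $(r_1,\dots,r_j)$ is the system's *profile of length $j$*. A profile is *undecided* if it is shared by a system with $\mathcal P$ and a system without it. In particular, the empty profile is undecided. Define
$$\begin{aligned}\rho_{\mathcal P}&=\min\{j\mid\text{no profile of length }j\text{ is undecided}\},\\ r_{\mathcal P}&=\max\{r_j\mid j\ge0,\ (r_1,\dots,r_j)\text{ is undecided}\},\end{aligned}$$
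with $\min\emptyset=\infty$ and $r_0=0$. By (3), $\rho_{\mathcal P}$ is finite exactly when $\mathcal P$ depends only on $\kappa$, and then $\rho_{\mathcal P}\le n$.

**Theorem 3.** *For every feedback-invariant property $\mathcal P$ and every integer $\rho\ge1$,*
$$k_\rho(\mathcal P)=\begin{cases}m+n,&\rho<\rho_{\mathcal P},\\ m+r_{\mathcal P},&\rho\ge\rho_{\mathcal P}.\end{cases}$$
*If $\rho_{\mathcal P}$ is finite, then $r_{\mathcal P}\le n-1$. Thus some design identifies $\mathcal P$ with fewer inputs than parameter ID if and only if $\mathcal P$ depends only on the controllability indices.*

### 4.2 Proof of Theorem 3

We need two lower bounds.

**Lemma 2.** *Let $\mathcal P$ be feedback-invariant. Suppose that $(r_1,\dots,r_j)$ is undecided and that none of its extensions of length $j+1$ is undecided. Then $r_j\le n-1$, and every sufficiently rich design costs at least $m+r_j$. If the design has at most $j$ rounds, it costs at least $N$.*

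*Proof.* See Appendix C. ∎

**Lemma 3.** *Let $m\ge0$, and let $\mathcal P$ be feedback-invariant. If $k_\infty(\mathcal P)\le N-1$, then $\mathcal P$ depends only on the controllability indices.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 3.* If $\rho_{\mathcal P}=\infty$, Lemma 3 gives $k_\rho=N$ for all $\rho$. Now let $\rho_{\mathcal P}$ be finite. Lemma 2 applies to any undecided profile of length $\rho_{\mathcal P}-1$, and gives $k_\rho=N$ for $\rho<\rho_{\mathcal P}$.

Next, take a longest undecided profile with $r_j=r_{\mathcal P}$. Since $r_{j+1}\ge r_j$, none of its extensions is undecided. Lemma 2 gives $r_{\mathcal P}\le n-1$ and $k_\infty\ge m+r_{\mathcal P}$. Proposition 1 in Section 5 attains this cost in $\rho_{\mathcal P}$ rounds. ∎

### 4.3 Stabilizability, controllability and spectral properties

**Corollary 1 (Stabilizability).** *For stabilizability, $k_\rho=n+m$ for every $\rho$.*

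*Proof.* The systems $(0,0)$ and $(2I,0)$ have the same indices, and only the first is stabilizable. Hence $\rho_{\mathcal P}=\infty$. ∎

**Corollary 2 (Controllability).** *Let $n/m\le\ell\le n$, and let $\mathcal P$ state that every state can be reached from the origin in $\ell$ steps. Then*
$$k_\rho(\mathcal P)=\begin{cases}n+m,&\rho<\ell,\\ \min\{m\ell,\ n+m-1\},&\rho\ge\ell.\end{cases}$$
*In particular, controllability needs $n+m$ inputs if $\rho<n$, and $n+m-1$ if $\rho\ge n$.*

*Proof.* The property is $r_\ell=n$. An undecided profile has $j\le\ell-1$ and $r_j\le\bar r:=\min\{m(\ell-1),n-1\}$.

Choose indices at most $\ell-1$, with sum $\bar r$ and with at least one equal to $\ell-1$. Such a system lacks $\mathcal P$. Now raise $n-\bar r$ indices from $\ell-1$ to $\ell$. This is possible because either $n-\bar r=1$, or all $m$ indices equal $\ell-1$ and $n\le m\ell$. The new system has $\mathcal P$ and the same profile of length $\ell-1$. Hence $\rho_{\mathcal P}=\ell$ and $r_{\mathcal P}=\bar r$. Controllability is the case $\ell=n$. ∎

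For $\rho=1$, these corollaries recover the dimensions in Theorems 2 and 3 of Kang & You (2022). Their exceptional case $n=1$ is the only one in which a single round reaches the threshold for controllability.

**Corollary 3 (Spectral properties).** *If $\mathcal P$ depends only on the similarity class of $A$, then $k_\rho(\mathcal P)=n$ for every $\rho$.*

*Proof.* One round of $n$ inputs determines $A$. A design of smaller cost, restricted to $B=0$, would give a design of cost at most $n-1$ for the case $m=0$. In that case feedback equivalence is similarity and there are no indices. Lemma 3 would make $\mathcal P$ constant, which is excluded. ∎

**Example 3.** Let $m=1$ and $1\le r<n$, and let $\mathcal P$ state that $\dim\mathcal R_n\le r$. The undecided profiles are $(1,\dots,j)$ with $j\le r$. Therefore
$$k_1=\dots=k_r=n+1,\qquad k_{r+1}=k_\infty=r+1.$$
For $r=1$, a second round reduces $n+1$ inputs to two. Moreover, $c_0,c_1\le k_\infty=r+1$. If $n\ge(r+1)^2$, then $k_r>c_0c_1$, and Theorem 2(a) forces $c_0=c_1=r+1$. So its upper bound fails with $\min\{c_0,c_1\}-1$ rounds.

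## 5 Direct data-driven property identification

The optimal experiment needs only ranks of response matrices. In the *staircase design*, round 1 applies the $m$ inputs $(0,u)$, with $u$ running through a basis of $\mathbb R^m$. After round $j$, the design does the following.

1. It computes the rank $\hat r_j$ of all responses so far, with $\hat r_0=0$.
2. If $(\hat r_1,\dots,\hat r_j)$ is not undecided, it stops and returns the truth value shared by the systems with this profile.
3. Otherwise it selects $\hat r_j-\hat r_{j-1}$ responses $x$ of round $j$ that are independent modulo the earlier responses. It applies the inputs $(x,0)$ in round $j+1$.

**Proposition 1.** *If $\mathcal P$ is feedback-invariant and $\rho_{\mathcal P}<\infty$, the staircase design is sufficiently rich. It uses at most $\rho_{\mathcal P}$ rounds and at most $m+r_{\mathcal P}$ inputs.*

*Proof.* By induction, the inputs of the first $j$ rounds form a basis of $\mathcal R_{j-1}\times\mathbb R^m$, and their responses span $A\mathcal R_{j-1}+\operatorname{im}B=\mathcal R_j$. Thus $\hat r_j=r_j$, and the design stops with the correct answer by round $\rho_{\mathcal P}$. If it stops after round $j+1$, it has used $m+r_j$ inputs, and $(r_1,\dots,r_j)$ is undecided. ∎

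**Remark 1 (Trajectory data).** A single trajectory from a fixed initial state, with controls chosen online, is a design with one input per round. Our lower bounds on $k_\infty$ therefore apply to it.

For controllability and $x_0=0$, the bound $N-1$ is attained by the rank-increasing rule of van Waarde (2021) and Gramlich & Ebenbauer (2022). At time $t$, choose $u_t$ so that $(x_t,u_t)$ lies outside the span $\mathcal L$ of the earlier inputs. If this is impossible at some $t\le N-1$, then $\mathcal L=\mathcal X\times\mathbb R^m$, where $\mathcal X$ contains $x_0,\dots,x_t$ and has dimension $t-m<n$. Every consistent system maps $\mathcal L$ into $\mathcal X$ and is uncontrollable. Otherwise the reachable states $x_0,\dots,x_{N-1}$ span $\mathbb R^n$, and $u_{N-1}$ need not be applied.

## 6 Conclusion and future works

We have extended minimum input design for property ID from one round to any number of rounds, for deterministic designs and noise-free data. For arbitrary properties we obtained a necessary and sufficient condition and a sharp product bound. For feedback-invariant properties we obtained the exact minimum and an experiment that attains it.

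Two directions remain open here.

- Some properties are invariant under coordinate changes but not under feedback, such as $AB=0$. Apart from Corollary 3, we have no explicit formula for this larger class.
- Our lower bounds concern the worst case of deterministic designs. Randomized designs, and the numbers of inputs needed under noise, require a separate analysis.

## Appendix A. Proof of Theorem 2(b)

All lower bounds below are adversary arguments. We choose the responses while the design runs, keeping them consistent with some system. If systems with both truth values remain consistent at the end, then by (2) the design is not sufficiently rich.

Here we encode the standard OR-of-ANDs example of decision tree theory so that linear combinations give no advantage. For $i\le\alpha\beta$, let $\chi_i(\Theta)$ be the $i$-th least significant binary digit of $\lfloor\log\log(3+|\Theta_{1i}|)\rfloor$. Split these indices into $\alpha$ groups of size $\beta$. Let $\mathcal P$ state that all bits $\chi_i$ of some group equal one. Reading one group proves $\mathcal P$, and reading one zero bit in each group refutes it. Thus $c_1\le\beta$ and $c_0\le\alpha$.

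Call $i$ *fixed* if the $i$-th unit vector lies in $\mathcal L_{\mathcal D}$. We claim that the unfixed bits take every pattern on $\Sigma_{\mathcal D}$. Indeed, some $h\in\mathcal L_{\mathcal D}^\perp$ has $h_i\ne0$ for all unfixed $i$, since a real vector space is not a finite union of proper subspaces. Add $\sigma h'$ to the first row of a consistent $\Theta$. For each unfixed $i$,
$$\log\log(3+|\Theta_{1i}+\sigma h_i|)-\log\log\sigma\to0\qquad(\sigma\to\infty).$$
The claim follows by taking $\log\log\sigma=M+\tfrac12$, where $M$ is a large integer with the required last $\alpha\beta$ digits.

Answer the inputs one at a time. The indices that a new input fixes do not depend on its response. By the claim, we can respond so that all fixed bits equal one, except for one zero in each completely fixed group. After fewer than $\alpha\beta$ inputs, some group is not completely fixed. Setting all unfixed bits to one gives $\mathcal P$, and setting them to zero gives its negation. Hence $k_\infty\ge\alpha\beta$. Together with $k_\infty\le c_0c_1\le\alpha\beta$, this proves all three equalities. ∎

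## Appendix B. Configurations

The adversaries for Lemmas 2 and 3 build a Brunovský basis while the experiment proceeds. Let $E=[I_n,0]$, so that $E(x,u)=x$. Fix $0\le d\le n$ and $F\in\mathbb R^{d\times d}$. A *configuration* consists of:

- $m$ *chains* $(z^i_0,\dots,z^i_{a_i})$ in $\mathbb R^N$, each marked *open* or *closed*, whose first vectors $z_0^i$ form a basis of $\ker E$. We call $a_i$ the *length* and $z^i_{a_i}$ the *end* of the chain.
- A *tail* $(w_1,\dots,w_b)$ in $\mathbb R^N$, with $b\ge0$.
- A matrix $J\in\mathbb R^{N\times d}$ and a subspace $\mathcal H\subseteq\mathbb R^d$.

The chain vectors, the tail vectors and the columns of $J$ must together be linearly independent. Their span is denoted by $\mathcal V$. We set $z^i_l=0$ for $l<0$ and $w_l=0$ for $l\le0$. The configuration prescribes the responses
$$\begin{aligned}\Theta z^i_l&=Ez^i_{l+1}&&(l<a_i),&\qquad \Theta z^i_{a_i}&=0&&(\text{chain }i\text{ closed}),\\ \Theta w_l&=Ew_{l-1}&&(l\le b),&\qquad \Theta Jy&=EJFy&&(y\in\mathcal H).\end{aligned}\tag{4}$$
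The first relation also holds for negative $l$, since $Ez_0^i=0$.

By independence, (4) defines a linear map on the span $\mathcal L$ of the vectors on the left sides. Let $\mathcal E$ be the span of the ends of the open chains, let $o$ be the number of open chains, and put $s=b+\sum_ia_i$. Then $\dim\mathcal V=m+s+d$, so $s\le n-d$, and
$$N-\dim\mathcal L=o+(n-d-s)+(d-\dim\mathcal H).\tag{5}$$

Initially all chains are open and of length zero, $b=0$, $\mathcal H=\{0\}$, and $J$ is any admissible matrix. Thus $\mathcal L=\{0\}$.

If $\mathcal V=\mathbb R^N$, the vectors of the configuration form a basis of $\mathbb R^N$, and $E$ maps those other than the $z_0^i$ to a basis of $\mathbb R^n$. Passing to these two bases is a feedback transformation. If moreover $\mathcal L=\mathbb R^N$, then (4) is a direct sum of delay lines of orders $a_i$, a nilpotent autonomous block of size $b$, and the autonomous block $F$.

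Each of the following operations preserves all responses prescribed before it.

**Append.** Given $z\notin\mathcal V$, put $w_{b+1}=z$. This adds $z$ to $\mathcal L$.

**Extend.** If $s<n-d$, attach any vector outside $\mathcal V$ to an open chain as its new end. This adds the old end to $\mathcal L$.

**Close.** Let $(z_0,\dots,z_a)$ be open, and let $a\le\tau\le a+b$. Put $\delta=\tau-a$ and prescribe $\Theta z_a=Ew_\delta$. Replace the chain by the closed chain $(z_0,\dots,z_a,w_\delta,\dots,w_1)$ of length $\tau$, and replace the tail by
$$\tilde w_l=w_{\delta+l}-z_{a+1-l},\qquad 1\le l\le b-\delta.$$
Then $\Theta\tilde w_1=0$, and (4) gives $\Theta\tilde w_l=E\tilde w_{l-1}$ for $l\ge2$. This adds $z_a$ to $\mathcal L$ and preserves $s$ and $\mathcal V$.

**Select.** Suppose that $z\equiv\sum_{i\in I}\xi_iz^i_{a_i}\pmod{\mathcal L}$, where $I$ is a nonempty set of open chains and all $\xi_i\ne0$. Let $a$ be the largest length in $I$. Replace one chain of $I$ of that length by
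$$\tilde z_l=\sum_{i\in I}\xi_iz^i_{l-a+a_i},\qquad 0\le l\le a.$$
Each new vector is a nonzero multiple of the one it replaces plus vectors of other chains, so independence is preserved. The vector $\tilde z_0$ involves only first vectors. For $l<a$, the vector $\tilde z_l$ involves no end and satisfies $\Theta\tilde z_l=E\tilde z_{l+1}$. Thus $\mathcal L$, $\mathcal E$, $\mathcal V$ and all lengths are unchanged, and $z$ is now the end of one chain modulo $\mathcal L$.

**Absorb.** Suppose that $z\in\mathcal V$ and $z\notin\mathcal L+\mathcal E$. We change $J$ so that $z\equiv Jg\pmod{\mathcal L}$ for some $g\notin\mathcal H$.

Write $z\equiv Jg+\zeta\pmod{\mathcal L}$ with $g\notin\mathcal H$ and $\zeta\in\mathcal E$. If $\zeta=0$, there is nothing to change. Otherwise Select makes $\zeta$ the end $z_a$ of an open chain. Choose $\lambda\in\mathcal H^\perp$ with $\lambda'g=1$, and put
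$$\Phi y=\sum_{l=0}^a(\lambda'F^ly)\,z_{a-l}.$$
For $y\in\mathcal H$ the term $l=0$ vanishes. Hence $\Phi y\in\mathcal L$ and, since $Ez_0=0$,
$$\Theta\Phi y=\sum_{l=1}^a(\lambda'F^ly)\,Ez_{a-l+1}=E\Phi Fy.$$
Replacing $J$ by $J+\Phi$ therefore preserves (4), independence, $\mathcal L$ and $\mathcal V$. Also $(J+\Phi)g\equiv Jg+z_a\equiv z\pmod{\mathcal L}$, as required.

## Appendix C. Proof of Lemma 2

**Two adjacent lists of indices.** By (3), all systems with the given profile have the same indices smaller than $j$, say $\tau_1\le\dots\le\tau_{m-q}$. Their other $q$ indices are at least $j$. The number $r_{j+1}-r_j$ of indices larger than $j$ takes every value from $0$ to $\min\{q,n-r_j\}$. By assumption, $\mathcal P$ is a nonconstant function of this number on these systems. Hence two feasible values $t$ and $t+1$ give opposite truth values.

Continue the list $\tau$ with $t$ entries $j+1$, followed by $q-t\ge1$ entries $j$. Then
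$$\tau_m=j,\qquad\sum_i\tau_i=r_j+t\le n-1,\tag{6}$$
which proves $r_j\le n-1$. Let $\tau^+$ be obtained by raising $\tau_m$ to $j+1$. Systems with indices $\tau$ and $\tau^+$ have opposite truth values. Note that $\min\{\tau_i,j\}$ is nondecreasing in $i$.

**The adversary.** We use configurations with $d=0$, so that $\mathcal V=\mathcal L+\mathcal E$. We maintain the following condition for some $p\le m$:

> (I) There are $p-1$ closed chains, of lengths $\tau_1,\dots,\tau_{p-1}$, and every open chain has length at most $\min\{\tau_p,j\}$.

Under (I), if an open chain of length $a$ satisfies $a+b<\tau_p$, then
$$s<\sum_i\tau_i<n,\tag{7}$$
because the other open chains have lengths at most $\tau_{p+1},\dots,\tau_m$.

At the start of a round, let $\mathcal W$ be the sum of $\mathcal L$ and the span of the new inputs. First Append vectors of $\mathcal W\setminus\mathcal V$ until $\mathcal W\subseteq\mathcal V$. Then, while $\mathcal W\not\subseteq\mathcal L$, take $z\in\mathcal W\setminus\mathcal L$ and Select it as the end of a chain not yet treated in this round. Let $a$ be the length of that chain. Treat it by the first applicable rule.

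1. If $p<m$ and $a+b\ge\tau_p$, Close it at length $\tau_p$.
2. If $a<j$ and $s<n$, Extend it.
3. If $p<m$, Append an arbitrary *extra* vector outside $\mathcal V$, and Close the chain at length $\tau_p$.
4. Otherwise, the adversary fails.

The selection is always possible. Indeed, $\mathcal W$ remains inside the sum of $\mathcal L$ and the span of the untreated open ends, because treating a chain puts its old end into $\mathcal L$.

When rule 3 applies, we have $a+b<\tau_p$, so $s<n$ by (7). As rule 2 did not apply, $a=j$, and therefore $b=0$ and $\tau_p=j+1$. Thus rule 3 can be carried out, and it is used at most $t$ times in total. Rules 1–3 preserve (I). Once $\mathcal W\subseteq\mathcal L$, we answer the round according to (4).

**Failure requires many inputs.** Suppose that rule 4 is reached. Let $k$ be the number of inputs chosen so far, including the current round, and let $t_0\le t$ be the number of extra vectors used. The earlier responses are consistent with some system, so the cost is at least $k$.

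Only one chain is open, so $\mathcal L+\mathbb Rz=\mathcal V$. This space lies in the span of the inputs and the extra vectors. Hence
$$k\ge m+s-t_0.$$
Moreover, $a=j$ or $s=n$. In both cases (6) gives $s\ge r_j+t$, and so $k\ge m+r_j$.

Suppose in addition that there are at most $j$ rounds. A chain is extended at most once per round, so $a\le j-1$ whenever a chain is treated. Rule 3 is then never used, and failure requires $s=n$. Hence $k\ge N$.

**Without failure the design is not sufficiently rich.** Suppose that the design ends without failure. Take the open chains one at a time, with target lengths $\tau_p,\dots,\tau_m$. For each, Append arbitrary vectors until $a+b$ is at least its target, and Close it at that length. As in (7), $s$ is smaller than the sum of all targets whenever a new vector is needed, so one is available. Finally, Append until $s=n$. This defines a system with indices $\tau$ that is consistent with all responses.

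Since $\sum_i\tau_i^+\le n$, the same construction gives a consistent system with indices $\tau^+$. The two systems have opposite truth values. A sufficiently rich design must therefore cause failure, which proves both bounds. ∎

## Appendix D. Proof of Lemma 3

Fix a sufficiently rich design of cost at most $N-1$. By dropping dependent inputs and adding others at the end, we may assume that it always applies exactly $N-1$ independent inputs. We answer them one at a time.

Write $\mathcal P(\kappa,F)$ for the truth value on the type $(\kappa,F)$, with $\kappa_1\le\dots\le\kappa_m$. We prove that it is independent of $F$ by induction on $d=n-\sum_i\kappa_i$. The case $d=0$ is immediate, so let $d\ge1$. If $m\ge1$ and $1\le q\le d$, the induction hypothesis gives a common truth value $\gamma_q$ for all systems with indices $(\kappa_1,\dots,\kappa_{m-1},\kappa_m+q)$.

A *cyclic subspace* of $F$ is a space $\operatorname{span}\{F^lv\mid l\ge0\}$.

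**Claim.** *Let $F\in\mathbb R^{d\times d}$, and let $\mu\in\mathbb R$ not be an eigenvalue of $F$. Let $\mathcal H_0\subset\dots\subset\mathcal H_e$ be $F$-invariant subspaces with $\dim\mathcal H_i=i$ and $e\le d-1$. Then there is a hyperplane $\mathcal H^*\supseteq\mathcal H_e$ of $\mathbb R^d$ such that $\mathcal P(\kappa,\bar F)=\mathcal P(\kappa,F)$ whenever*

*(i) $\bar F$ agrees with $F$ on $\mathcal H^*$;*

*(ii) $\mu$ is not an eigenvalue of $\bar F$;*

*(iii) $F$ and $\bar F$ have cyclic subspaces of the same dimension $q\ge1$.*

*Proof of the claim.* The map $\Theta\mapsto\Theta-\mu E$ sends the type $(\kappa,F)$ to $(\kappa,F-\mu I)$ and changes each response by a known vector. Transporting the property and the design along this map, we may assume that $\mu=0$.

We use configurations for $d$ and $F$. The closed chains will have lengths $\kappa_1,\dots,\kappa_{p-1}$, and the open ones length at most $\kappa_p$. The space $\mathcal L$ will equal the span of the inputs. A new input $z\notin\mathcal L$ is handled by the first applicable rule.

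1. If $z\in\mathcal L+\mathcal E$, Select it as the end of a chain of length $a$. If $a+b\ge\kappa_p$, Close the chain at length $\kappa_p$. Otherwise $s<\sum_i\kappa_i=n-d$, and we Extend the chain.
2. If $\mathcal H=\mathcal H_i$ with $i<e$, take $g\in\mathcal H_{i+1}\setminus\mathcal H_i$. Keep $J$ on $\mathcal H_i$, set $Jg=z$, and choose $J$ on a complement of $\mathcal H_{i+1}$ so as to retain independence. Then put $\mathcal H=\mathcal H_{i+1}$.
3. If $z\notin\mathcal V$, Append it.
4. Otherwise, Absorb $z$, and enlarge $\mathcal H$ to $\mathcal H+\mathbb Rg$.

Rule 2 is possible because $z$ lies outside $\mathcal L+\mathcal E$, which is the span of the chains, the tail and $J\mathcal H$. It preserves the earlier responses because $F\mathcal H_i\subseteq\mathcal H_i$. Rules 3 and 4 are used only when $\mathcal H\supseteq\mathcal H_e$.

At the end, the three nonnegative terms in (5) sum to one. If $o=0$, then $s=b+\sum_i\kappa_i$, so $b=0$ and $s=n-d$. There are therefore only two outcomes:

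- **Case I:** $o=0$, $b=0$, $s=n-d$ and $\dim\mathcal H=d-1$.
- **Case II:** $o=1$, $s=n-d$ and $\mathcal H=\mathbb R^d$.

Since $\mathcal H$ grows by one dimension at a time, in both cases it is a hyperplane $\mathcal H^*\supseteq\mathcal H_e$ at some stage. Let $\bar F$ satisfy (i)–(iii) for this hyperplane.

In Case I, the responses involve $F$ only on $\mathcal H^*$. Enlarging $\mathcal H$ to $\mathbb R^d$, with either $F$ or $\bar F$ in (4), gives consistent systems of types $(\kappa,F)$ and $(\kappa,\bar F)$. Their truth values are equal by sufficient richness. This is the only possible case when $m=0$.

In Case II, rule 4 enlarged $\mathcal H^*$ to $\mathbb R^d$ at some step. Consider a second run that is identical up to and including the Absorb operation of that step, and that uses $\bar F$ in place of $F$ from then on. By (i), the earlier responses remain valid. The second run also ends with $\mathcal H=\mathbb R^d$, and hence in Case II.

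Take the final configuration of either run, and let $G\in\{F,\bar F\}$ be its matrix. Its open chain $(z_0,\dots,z_a)$ satisfies $a+b=\kappa_m$. For any $v\in\mathbb R^d$, the prescription
$$\Theta z_a=E(w_b+Jv)$$
defines a system consistent with that run. For $v=0$, it has type $(\kappa,G)$.

Now let $v$ generate a cyclic subspace of $G$ of dimension $q$. In the bases of Appendix B, the system is a direct sum of the $m-1$ closed delay lines and one single-input system. The reachable subspace of the latter is spanned by
$$Ez_1,\dots,Ez_a\qquad\text{and}\qquad E(w_{b-l}+JG^lv),\quad l\ge0.$$
Its dimension is $a+b+\dim\operatorname{span}\{G^lv\mid l\ge b\}$, which equals $\kappa_m+q$ because $G$ is invertible. This system therefore has truth value $\gamma_q$. By sufficient richness, $\mathcal P(\kappa,G)=\gamma_q$ for both choices of $G$. The claim follows.

**Removing nonreal eigenvalues.** Suppose that $F$ has a nonreal eigenvalue. Let $\mathcal H_e$ be the sum of its generalized eigenspaces for real eigenvalues. This is a proper subspace, and it has a complete invariant flag. Fix a real $\mu$ that is not an eigenvalue, and let $\mathcal H^*=\ker h'$ be given by the claim.

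The unobservable subspace $\mathcal O=\bigcap_{l\ge0}\ker h'F^l$ is proper and contains $\mathcal H_e$. Thus $F$ has only nonreal eigenvalues on $\mathbb R^d/\mathcal O$, and this quotient has dimension at least two. The pair induced by $(h',F)$ on the quotient is observable. By pole placement, there is a $v$ such that $\bar F=F+vh'$ has distinct real eigenvalues, all different from $\mu$, on the quotient. Since $\bar F=F$ on $\mathcal H^*\supseteq\mathcal O$, conditions (i) and (ii) hold, and $\bar F$ has fewer nonreal eigenvalues than $F$, counted with multiplicity.

Neither matrix is a multiple of the identity, so each minimal polynomial has a real monic divisor of degree two. Every monic divisor of the minimal polynomial of a matrix is the minimal polynomial of some vector. Hence (iii) holds with $q=2$, and $\mathcal P(\kappa,\bar F)=\mathcal P(\kappa,F)$. Repeating this step, we reach a matrix with only real eigenvalues and the same truth value.

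**Comparing matrices with real eigenvalues.** Let $F_1$ and $F_2$ have only real eigenvalues. Choose distinct real numbers $\mu,\nu_1,\dots,\nu_d$ outside both spectra. Starting from $F=F_1$, we replace the original eigenvalues by $\nu_1,\dots,\nu_d$, one at a time.

At step $i$, let $h'$ be a left eigenvector of the current $F$ for a remaining original eigenvalue $\eta$. The hyperplane $\ker h'$ is invariant and has a complete invariant flag. With $e=d-1$, the claim must return $\mathcal H^*=\ker h'$. Choose $v$ with $h'v=\nu_i-\eta$. Then $\bar F=F+vh'$ has the eigenvalues of $F$, with one copy of $\eta$ replaced by $\nu_i$. Conditions (i)–(iii) hold with $q=1$, so the truth value is unchanged.

After $d$ steps, the matrix is similar to $\operatorname{diag}(\nu_1,\dots,\nu_d)$. The same procedure applies to $F_2$, so $\mathcal P(\kappa,F_1)=\mathcal P(\kappa,F_2)$. This completes the induction. ∎
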